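# Distributed Stochastic Zeroth-Order Optimization with Shared Samples: Near-Optimal Complexity at High Accuracy and a Separation from Gradient Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study networks in which each of $n$ agents evaluates $b_2$ fresh samples per iteration at the same $b_1+1$ points, where $b_1\le d$. The sample losses are convex and $L$-Lipschitz on a convex body in the unit ball of $\mathbb R^d$, and their gradients have variance at most $\sigma^2$. Given a common random seed and unrestricted local computation, an anchored cutting-plane algorithm reaches accuracy $\epsilon$ in
$$\tilde{\mathcal O}\Big(\frac{d^2}{b_1}+\frac{d\sigma^2}{nb_1b_2\epsilon^2}+\frac{dD}{\omega}\Big)$$
iterations, where $D$ is the network diameter and $\omega$ is the compression factor. On the unit ball, for large $d$ and $\epsilon\le L/(n\sqrt d)$, every algorithm must pay the first two terms. In that regime the bound is optimal up to logarithms whenever $D/\omega=\mathcal O(d/b_1)$. We also give a single-agent class on which $\tilde{\mathcal O}(d)$ samples suffice with $d+1$ function values per sample, whereas $\tilde\Omega(d^{15/13})$ are needed with one value and one subgradient per sample.

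## I. Introduction

In distributed convex optimization, a network minimizes the average of losses that are known only to individual agents. When these losses come from simulations or experiments, an agent can evaluate them on random samples but cannot differentiate them. When bandwidth is limited, it must also compress what it sends.

Zeroth-Order (ZO) methods deal with the first restriction by taking differences of function values. Stochastic descent with two or more evaluations per sample was analyzed in [2], [3], and is optimal when the noise is as large as the Lipschitz constant. For exact values, cutting-plane methods need only $\tilde{\mathcal O}(d^2)$ evaluations [4], [5]. Zhang et al. [6] recently proved a matching lower bound for randomized algorithms.

Hua, Liu, Hong and Ren [1] combined ZO descent with compressed gossip [7]. Their variant VR-Com-DSZO evaluates $b_1$ directions on each of $b_2$ samples, a design also used in [8]. They state an average error of order $d^2/(b_1b_2\omega^2\sqrt T)$ after $T$ iterations, and conclude that large batches recover the rate of stochastic gradient descent. This raises two questions. What is each batch worth to the best algorithm? Is gradient feedback the limit of what such batches can achieve?

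Existing results leave both questions open when the noise is small. Put $S=\sigma^2/(nb_2\epsilon^2)$. The nonsmooth guarantees for descent methods remain polynomial in $L/\epsilon$ however large $b_2$ is. For cutting planes, Marsden, O'Carroll, Sidford and Zhang [9] obtain $\tilde{\mathcal O}(d+S)$ gradient queries under isotropic noise, but only $\tilde{\mathcal O}(d+dS)$ under a variance bound. They ask whether the first rate holds in general. Giving each random direction its own samples makes the noise isotropic, but forfeits the factor $b_1$ in the noise term. Sharing the samples allows the noise to concentrate along the direction of the minimizer, where it invalidates the cuts.

We show that convexity of the sample losses removes this obstacle. The contributions are as follows.

1. We construct a compressed anchored cutting-plane algorithm (Com-ACP) that needs $\tilde{\mathcal O}\big(\frac d{b_1}(d+S)+\frac{dD}\omega\big)$ iterations for every $b_1\le d$. It uses a common seed and unrestricted local computation. Its first-order version attains the rate $\tilde{\mathcal O}(d+S)$ sought in [9], provided that each sample loss is convex and can be differentiated at two points.
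2. On the unit ball, for large $d$, $\epsilon\le L/(n\sqrt d)$ and $D/\omega=\mathcal O(d/b_1)$, we show that the minimax complexity is $\tilde\Theta\big(\frac d{b_1}(d+S)\big)$. The lower bound combines [6] with a statistical argument in the manner of [2]. The upper bound is the new part.
3. We give a single-agent class on which Com-ACP with $b_1=d$ uses polynomially fewer samples than every method that receives one value and one subgradient per sample. Both oracles return $d+1$ numbers per sample.

*Notation:* $\mathbb B$ is the Euclidean unit ball, $t_+=\max\{t,0\}$, and $\|v\|_\Sigma=(v^{\mathsf T}\Sigma v)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\ln(2ndL/\epsilon)$. Throughout, $d\ge2$ and $0<\epsilon\le L$.

## II. Problem Formulation and Preliminaries

### A. Stochastic Distributed Constrained Optimization

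The agents are the nodes of a graph $\mathcal G$. They solve
$$\min_{x\in\Omega}f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].\tag{1}$$
We fix a minimizer $x^*$.

**Assumption 1.** The graph $\mathcal G$ is known, undirected and connected, with diameter $D$. For $n=1$, $D=0$.

**Assumption 2.** The set $\Omega$ is closed and convex, and $\underline R\,\mathbb B\subseteq\Omega\subseteq\mathbb B$ for some $\underline R>0$.

**Assumption 3.** Every $F_i(\cdot,\xi_i)$ is convex and $L$-Lipschitz on $\Omega$.

**Assumption 4.** For every $i$ and almost every $x\in\Omega$, $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

*Remark 1.* This is the nonsmooth setting of [1], scaled to outer radius one. The local distributions may differ arbitrarily. By Assumption 3, we may and do take $\sigma\le L$.

### B. Batch Feedback

In one iteration, each agent chooses $b_1+1$ points of $\Omega$. It then draws $b_2$ samples, independent of everything else, and observes every sample loss at every chosen point. These samples are never available again. The estimator of [1] corresponds to the points $x,x+\mu u_1,\dots,x+\mu u_{b_1}$.

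The agents may share a random seed, and local computation is free. An algorithm *solves* (1) *to accuracy* $\epsilon$ if, on every instance, it returns $\hat x\in\Omega$ with $f(\hat x)-f(x^*)\le\epsilon$ with probability at least $2/3$.

### C. Compression Operators

In each iteration, an agent may send one compressed vector to its neighbors.

**Assumption 5.** There are known $r>0$ and $\omega\in(0,1]$ such that $\mathbb E\|\mathcal C(y)/r-y\|^2\le(1-\omega)\|y\|^2$ for all $y\in\mathbb R^d$. The compressor uses fresh randomness in each iteration.

Repeated compression of the residual, as in [10], lets all agents obtain the same average.

**Lemma 1.** Let agent $i$ hold $y_i$ with $\|y_i\|\le Y$, and let $0<\theta\le Y$ and $0<\delta<1$. Round each $y_i$ to the grid $(\theta/\sqrt d)\mathbb Z^d$, and let $\bar y$ be the average of the results. Then $\|\bar y-\frac1n\sum_iy_i\|\le\theta$. With probability at least $1-\delta$, all agents can learn $\bar y$ exactly in $\mathcal O\big(\frac D\omega\ln\frac{ndY}{\theta\delta}\big)$ iterations.

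*Proof.* The first claim is immediate. To transmit a grid vector $y$, the sender and receiver iterate $\hat y_{j+1}=\hat y_j+\mathcal C(y-\hat y_j)/r$ from $\hat y_0=0$. Then $\mathbb E\|y-\hat y_j\|^2\le e^{-\omega j}\|y\|^2$. Rounding $\hat y_j$ therefore recovers $y$ except with probability $4de^{-\omega j}\|y\|^2/\theta^2$. Pass partial sums up a breadth-first tree and pass the total down. This takes at most $2n$ transmissions, in at most $2D$ levels, of grid vectors with norm at most $2nY$. A union bound completes the proof. ∎

## III. An Anchored Cutting-Plane Algorithm with Compressed Communication

The algorithm evaluates each sample near the current point and near an *anchor* $a$. This control variate is borrowed from SVRG [11] and its single-pass form [12]. Without smoothness it need not reduce the variance. Its purpose here is to make the error in the direction of $x^*$ one-sided. The observation that only this direction requires accuracy is from [9].

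Let $c_0$ be the constant of Fact 1 in the Appendix, let $K=12/c_0$, and let $c_1$ be a sufficiently small absolute constant. Set
$$P=\Big\lceil\log_2\frac{2L}\epsilon\Big\rceil,\qquad\alpha=\frac{c_1}P,\qquad\theta=\alpha^2\epsilon,\qquad N=\Big\lceil\frac d{\alpha^2}\ln\frac{dL}{\alpha\epsilon}\Big\rceil,$$
$$M=1+\Big\lfloor\frac{\sigma^2}{nb_2d\theta^2}\Big\rfloor,\qquad\nu=\frac\theta{10L\sqrt d},\qquad\mu=\frac{\alpha\nu\underline R\theta^2}{8NL^2d^2}.$$

As in [5], a point is perturbed before differences are taken. For $m\in\Omega$, let $\mathcal J(m)=(1-\nu)m+\nu z$, where $z$ is drawn from the common seed, uniformly on $(\underline R/2)\mathbb B$. Every point within distance $\mu$ of $\mathcal J(m)$ lies in $\Omega$.

Given two perturbed points $x$ and $a$, the agents draw a common, uniformly random orthonormal basis $u_1,\dots,u_d$ and form
$$\sum_{l=1}^d\frac{[H_l(x+\mu u_l)-H_l(x)]-[H_l'(a+\mu u_l)-H_l'(a)]}\mu\,u_l.\tag{2}$$
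Each $H_l$ and $H_l'$ is the average of the $nb_2M$ sample losses that the network draws in $M$ iterations. The samples are assigned as follows.

- If $b_1\ge3$, split the basis into blocks of at most $\lfloor(b_1-1)/2\rfloor$ vectors. All points needed for one block fit into one iteration. We take $H_l=H_l'$, and this function is common to the whole block.
- If $b_1\le2$, use independent samples for all $2d$ functions.

For $b_1\le d$, either scheme takes at most $5Md/b_1$ iterations. The vector (2) is an average of local vectors of norm at most $2L\sqrt d$. We denote the rounded average supplied by Lemma 1 by $\mathbf s(x,a)$. We define $\mathbf g(a)$ in the same way from the differences $[H_l'(a+\mu u_l)-H_l'(a)]/\mu$ alone, with $dM$ in place of $M$.

**Algorithm 1: Com-ACP**

**Initialize:** $a=\mathcal J(0)$ and $\Delta=2L$.

**Repeat the following epoch $P$ times.**

1. Compute $g_a=\mathbf g(a)$. Set $V_0(y)=d\|y\|^2/2$ and
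$$\mathcal K=\{y\in\Omega:|\langle g_a,y-a\rangle|\le2\Delta\}.$$
2. For $t=0,\dots,N-1$:
   - Let $m_t$ and $\Sigma_t$ be the mean and covariance of the density $p_t\propto e^{-V_t}$ on $\mathcal K$. Set $x_t=\mathcal J(m_t)$.
   - Compute two independent copies $g_t,g_t'$ of $g_a+\mathbf s(x_t,a)$.
   - Set $V_{t+1}=V_t+\ell_t$, where
$$\ell_t(y)=\begin{cases}\dfrac\alpha\Delta\langle g_t,y-m_t\rangle,&\text{if }\|g_t'\|_{\Sigma_t}\le K\Delta,\\[2mm]\dfrac1{K\Delta}\langle g_t,y-m_t\rangle_+,&\text{otherwise.}\end{cases}\tag{3}$$
3. Replace $a$ by a uniformly chosen point among $x_0,\dots,x_{N-1}$, and halve $\Delta$.

**Output:** $a$.

The first case of (3) is a step of continuous exponential weights [13]. The second is a soft center-of-gravity cut. Every $V_t$ is $d$-strongly convex. All agents hold the same state, and computing $m_t$ and $\Sigma_t$ requires no evaluations.

## IV. Main Results

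### A. Convergence Analysis

**Theorem 1.** Under Assumptions 1–5, for $1\le b_1\le d$ and $b_2\ge1$, Algorithm 1 solves (1) to accuracy $\epsilon$ within
$$T=\tilde{\mathcal O}\Big(\frac{d^2}{b_1}+\frac{d\sigma^2}{nb_1b_2\epsilon^2}+\frac{dD}\omega\Big)\tag{4}$$
iterations.

Progress is measured by
$$\Gamma(x)=\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)\ge0.$$
Let $\chi(x)=\mathbb E_u[f(x+\mu u)-f(x)]/\mu\ge0$, with $u$ uniform on the unit sphere. Call $x$ *regular* if every $F_i(\cdot,\xi_i)$ is almost surely differentiable at $x$, Assumption 4 holds at $x$, and $2Ld\chi(x)\le\theta^2$.

The proof of Theorem 1 rests on two lemmas, in which transmissions are taken to be exact. The first is proved in Appendix A.

**Lemma 2.** The estimators have the following properties.

1) For every $m\in\Omega$, the point $\mathcal J(m)$ is regular with probability at least $1-\alpha/N$.

2) If $a$ is regular, then $\mathbb E\|\mathbf g(a)-\nabla f(a)\|\le3\theta$.

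3) If $x$ and $a$ are regular, then $e=\mathbf s(x,a)-\nabla f(x)+\nabla f(a)$ satisfies $\|\mathbb Ee\|\le3\theta$ and $\mathbb E\|e\|^2\le25d\theta^2$.

4) If $x$ and $a$ are regular, then $\mathbb E\langle\mathbf s(x,a),x^*-x\rangle_+\le\Gamma(a)+16\theta$.

Part 4) is the key estimate. The variance bound in part 3) would give an error of order $\sqrt d\,\theta$ in place of $16\theta$.

**Lemma 3.** Suppose that an epoch starts with $\Delta\ge\epsilon$ and a regular anchor with $\Gamma(a)\le\Delta$. With probability at least $1-C\alpha$, the next anchor $a'$ is regular and satisfies $\Gamma(a')\le\Delta/2$. The constant $C$ does not depend on $c_1$.

*Proof.* By Lemma 2-2) and Markov's inequality, $\|g_a-\nabla f(a)\|\le\alpha\Delta$ except with probability $3\alpha$. Condition on such a $g_a$. Then $|\langle g_a,x^*-a\rangle|\le\Delta+2\alpha\Delta$, so $x^*\in\mathcal K$.

For the analysis, set $\ell_t=0$ whenever $x_t$ is not regular. By Lemma 2-1), such a point occurs with probability at most $\alpha$. Define
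$$\Psi_t=V_t(x^*)+\ln\Big(\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}e^{-V_t(y)}\,dy\Big),$$
so that
$$\Psi_{t+1}-\Psi_t=\ell_t(x^*)+\ln\mathbb E_{y\sim p_t}e^{-\ell_t(y)}.\tag{5}$$

Clearly $\Psi_0\le d/2$. Since $\|g_t\|\le5L\sqrt d$, the function $V_N$ is $\Lambda$-Lipschitz on $\mathcal K$, with $\Lambda=d+5NL\sqrt d/\epsilon$. Restricting the integral to $x^*+(\mathcal K-x^*)/\Lambda$ gives $\Psi_N\ge-2-d\ln\Lambda$. By the choice of $N$,
$$\Psi_0-\Psi_N\le C\alpha^2N.\tag{6}$$

Now condition on the past and on a regular $x_t$. We have $\|x_t-m_t\|\le2\nu$. Exchanging $m_t$ and $x_t$ therefore changes an inner product with $g_t$ or $\mathbf s(x_t,a)$ by at most $\theta$. Also $|\langle g_a,x^*-m_t\rangle|\le4\Delta$, because both points lie in $\mathcal K$. Lemma 2 gives
$$\mathbb E\langle g_t,x^*-m_t\rangle\le-\Gamma(x_t)+9\alpha\Delta,\tag{7}$$
$$\mathbb E\langle g_t,x^*-m_t\rangle_+\le5\Delta+17\theta\le6\Delta,\tag{8}$$
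$$\mathbb E\|g_t-g_t'\|^2\le50d\theta^2.\tag{9}$$
Let $A$ be the event $\|g_t'\|_{\Sigma_t}\le K\Delta$. It is independent of $g_t$.

On $A$, write $g_t=g_t'+(g_t-g_t')$ and apply the Cauchy–Schwarz inequality. Fact 1-a) controls the first part, since $2\alpha K\le c_0$. Fact 1-c) controls the second. Thus
$$\ln\mathbb E_{p_t}e^{-\ell_t}\le C\alpha^2K^2+\frac{\alpha^2\|g_t-g_t'\|^2}{d\Delta^2}.$$
Together with (5), (7) and (9), this yields
$$\mathbb E[(\Psi_{t+1}-\Psi_t)\mathbf 1_A]\le-\frac{\alpha\Gamma(x_t)}\Delta\,\mathbb P(A)+C\alpha^2.\tag{10}$$

On $A^c$, the logarithm in (5) is nonpositive. By Fact 1-b), it is at most $-c_0$ unless $\|g_t-g_t'\|_{\Sigma_t}>K\Delta/2$. This exception has probability at most $C\alpha^2$, by (9) and $\Sigma_t\preceq\mathbf I/d$. Moreover, (8) and independence give
$$\mathbb E[\ell_t(x^*)\mathbf 1_{A^c}]\le\frac6K\,\mathbb P(A^c)=\frac{c_0}2\,\mathbb P(A^c).$$
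Hence
$$\mathbb E[(\Psi_{t+1}-\Psi_t)\mathbf 1_{A^c}]\le-\frac{c_0}2\,\mathbb P(A^c)+C\alpha^2.\tag{11}$$

Since $\Gamma\ge0$ and $\alpha\le c_0$, adding (10) and (11) gives
$$\mathbb E[\Psi_{t+1}-\Psi_t]\le-\frac\alpha2\,\mathbf 1\{\Gamma(x_t)>\Delta/2\}+C\alpha^2.$$
Take full expectations, sum over $t$ and use (6). We obtain
$$\frac1N\sum_{t=0}^{N-1}\mathbb P\big(x_t\text{ is regular and }\Gamma(x_t)>\Delta/2\big)\le C\alpha.$$
The next anchor is uniform among the $x_t$, which proves the lemma. ∎

*Proof of Theorem 1.* The initial anchor is regular with probability at least $1-\alpha$, and then $\Gamma(a)\le2L$. All $P$ epochs have $\Delta\ge\epsilon$. By Lemma 3, the output satisfies
$$f(a)-f(x^*)\le\Gamma(a)\le2^{1-P}L\le\epsilon,$$
except with probability $CP\alpha=Cc_1\le1/6$.

The run uses $P(2N+1)$ averages. Apply Lemma 1 with $\delta=1/(6P(2N+1))$, so that all are exact with probability at least $5/6$. They take $\tilde{\mathcal O}(dD/\omega)$ iterations. The evaluations take at most $5P(2N+d)Md/b_1$ iterations. Substituting $N$ and $M$ gives (4). ∎

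**Corollary 1.** Let $n=1$ and let Assumptions 2–4 hold. If a subgradient of each sample loss is available at two chosen points, then $\tilde{\mathcal O}(d+\sigma^2/\epsilon^2)$ samples suffice to solve (1) to accuracy $\epsilon$.

*Proof.* Take $b_2=1$ and $\mathbf s(x,a)=\nabla H(x)-\nabla H(a)$, where $H$ averages $M$ sample losses. Let $\mathbf g(a)$ average $dM$ gradients. This is (2) with one block and no finite-difference error, so Lemma 2 holds. The algorithm uses $P(2N+d)M$ samples. ∎

### B. Optimality in Both Batch Sizes

**Theorem 2.** There are absolute constants $c,d_0$ with the following property. Let $\Omega=\mathbb B$, $d\ge d_0$ and $\epsilon\le cL/n$. Any algorithm that solves (1) to accuracy $\epsilon$ under Assumptions 3 and 4 needs
$$T=\tilde\Omega\Big(\frac d{b_1}\min\Big\{d,\frac{L^2}{n^2\epsilon^2}\Big\}+\frac{d\sigma^2}{nb_1b_2\epsilon^2}\Big)\tag{12}$$
iterations, even if communication is unrestricted.

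The proof is in Appendix B. Comparing (4) with (12) gives the following result.

**Corollary 2.** Under Assumptions 1–5, let $\Omega=\mathbb B$ with $d$ sufficiently large. Suppose that $b_1\le d$, $\epsilon\le L/(n\sqrt d)$ and $D/\omega=\mathcal O(d/b_1)$. Then the minimax number of iterations is
$$\tilde\Theta\Big(\frac{d^2}{b_1}+\frac{d\sigma^2}{nb_1b_2\epsilon^2}\Big).$$

*Remark 2.* Directions reduce both terms, while samples reduce only the second. On graphs of bounded diameter, Top-$k$ compression with $k\ge b_1$ costs only logarithmic factors. We do not claim that $dD/\omega$ is optimal when it dominates, and we do not determine the complexity for many agents at lower accuracy.

*Remark 3.* The second term of (12) comes from linear losses, so it also applies to smooth problems. With $T$ fixed and $b_2\to\infty$, the worst-case error cannot decrease faster than $b_2^{-1/2}$, up to logarithms. The factor $1/(b_1b_2)$ in [1, Theorem 3] therefore cannot hold with a constant independent of $b_2$. Theorem 1 attains the factor $1/\sqrt{b_1b_2}$ once the noise term dominates.

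### C. Comparison with First-Order Feedback

A *first-order oracle* takes one point $x$ per iteration. For a fresh sample $\xi$, it returns $F(x,\xi)$ and a subgradient of $F(\cdot,\xi)$ at $x$. The choice of subgradient is part of the instance.

**Theorem 3.** Let $n=b_2=1$ and $\Omega=\mathbb B$, with $d$ sufficiently large, $\sigma=\sqrt d\,\epsilon$ and $L=d^{1/4}\sigma$. Under Assumptions 3 and 4, Algorithm 1 solves (1) to accuracy $\epsilon$ in $\tilde{\mathcal O}(d^2/b_1)$ iterations for every $b_1\le d$. Every randomized algorithm with a first-order oracle needs at least $c(d/\ln d)^{15/13}$ iterations.

The first claim is Theorem 1. The second is proved in Appendix C.

*Remark 4.* On this class, function values are polynomially better than gradients whenever $b_1\ge d^{11/13+\delta}$ for a fixed $\delta>0$. At differentiable points, the estimator of [1] tends to the sample gradient as $b_1\to\infty$ and $\mu\to0$. That limit is thus a suboptimal use of the evaluations. Theorem 3 and Corollary 1 also show that the answer to the constrained form of the question in [9] depends on whether a convex sample can be used twice.

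## Appendix

The proofs use two standard facts.

**Fact 1.** There is an absolute constant $c_0\in(0,1)$ with the following properties. Let $X$ be a centered log-concave real random variable with variance $s^2$.

a) If $s\le c_0$, then $\ln\mathbb Ee^X\le Cs^2$.

b) If $s\ge1/2$, then $\ln\mathbb Ee^{-X_+}\le-c_0$.

c) Let $p\propto e^{-V}$ on a convex body, with $V$ being $d$-strongly convex. Its linear marginals are log-concave. Its mean $m$ and covariance $\Sigma$ satisfy $\Sigma\preceq\mathbf I/d$ and $\ln\mathbb E_pe^{\langle v,y-m\rangle}\le\|v\|^2/(2d)$.

Indeed, by [14, Section 5], $\mathbb P(|X|>ts)\le e^{1-t}$, $\mathbb P(X\ge0)\ge1/e$, and the density of $X$ is at most $1/s$. The first bound gives a). The other two give $\mathbb P(X\ge s/10)\ge1/4$, and hence b). The inequalities in c) follow by applying the Brascamp–Lieb inequality [15] to $p$ and its exponential tilts.

**Fact 2.** For symmetric traceless matrices $A_1,\dots,A_d$ and a uniformly random orthonormal basis $(u_l)$,
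$$\mathbb E\Big(\sum_lu_l^{\mathsf T}A_lu_l\Big)^2\le\frac2{d^2}\sum_l\|A_l\|_F^2.$$

For symmetric traceless $A$ and $B$, we have $\mathbb E[(u_l^{\mathsf T}Au_l)(u_l^{\mathsf T}Bu_l)]=2\operatorname{tr}(AB)/(d(d+2))$. For $j\ne l$, we have $\mathbb E[u_j^{\mathsf T}Bu_j\mid u_l]=-u_l^{\mathsf T}Bu_l/(d-1)$. The left side therefore equals
$$\frac2{(d+2)(d-1)}\Big(\sum_l\|A_l\|_F^2-\frac1d\Big\|\sum_lA_l\Big\|_F^2\Big),$$
which gives the claim.

### A. Proof of Lemma 2

*Part 1).* The point $\mathcal J(m)$ is uniform on a ball of radius $\varrho=\nu\underline R/2$ centered at $\bar m=(1-\nu)m$. The first two conditions of regularity hold almost surely, by Rademacher's and Fubini's theorems.

Let $\phi(y)$ be the average of $f$ over $y+\varrho\mathbb B$. A shift of length at most $\mu$ changes the uniform law on this ball by at most $d\mu/\varrho$ in total variation. It therefore changes $\nabla\phi$ by at most $2Ld\mu/\varrho$. Since $\mathbb Eu=0$,
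$$\mathbb E\chi(\mathcal J(m))=\frac1\mu\,\mathbb E_u\int_0^\mu\langle\nabla\phi(\bar m+tu)-\nabla\phi(\bar m),u\rangle\,dt\le\frac{2Ld\mu}\varrho.$$
By Markov's inequality, the third condition fails with probability at most $4L^2d^2\mu/(\varrho\theta^2)=\alpha/N$.

*Parts 2) and 3).* By convexity, the error
$$\delta_l=\frac{H_l(x+\mu u_l)-H_l(x)}\mu-\langle\nabla H_l(x),u_l\rangle$$
lies in $[0,2L]$. Its mean is $\chi(x)$, so $\mathbb E\sum_l\delta_l^2\le2Ld\chi(x)\le\theta^2$. The same holds at $a$. Including the rounding error, we obtain
$$\mathbf s(x,a)=\nabla f(x)-\nabla f(a)+\sum_l\langle w_l,u_l\rangle u_l+e_0,\tag{13}$$
where $\mathbb E\|e_0\|^2\le9\theta^2$ and
$$w_l=\nabla H_l(x)-\nabla f(x)-\nabla H_l'(a)+\nabla f(a).$$

Each averaged gradient has variance at most $\sigma^2/(nb_2M)\le d\theta^2$. Thus $\mathbb Ew_l=0$ and $\mathbb E\|w_l\|^2\le4d\theta^2$. The family $(w_l)$ is independent of the basis. The sum in (13) therefore has mean zero and second moment $\frac1d\sum_l\mathbb E\|w_l\|^2\le4d\theta^2$. This proves 3).

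For $\mathbf g(a)$, the same calculation applies with $dM$ repetitions. The sampling, finite-difference and rounding errors each have second moment at most $\theta^2$. This proves 2).

*Part 4).* Put $v=x^*-x$, so that $\|v\|\le2$. Let $A_l$ be the symmetric traceless part of $w_lv^{\mathsf T}$. By (13),
$$\langle\mathbf s(x,a),v\rangle=\frac1d\sum_l\langle\nabla H_l(x)-\nabla H_l'(a),v\rangle+\sum_lu_l^{\mathsf T}A_lu_l+\langle e_0,v\rangle.\tag{14}$$
Apply Fact 2 conditionally on the samples. Since $\|A_l\|_F\le2\|w_l\|$, the middle term has second moment at most $32\theta^2$. Each of the last two terms thus has expected absolute value at most $6\theta$.

For any convex $H$ that is differentiable at $x$ and $a$,
$$\begin{aligned}\langle\nabla H(x)-\nabla H(a),x^*-x\rangle&\le H(x^*)-H(x)-\langle\nabla H(a),x^*-x\rangle\\&\le H(x^*)-H(a)-\langle\nabla H(a),x^*-a\rangle.\end{aligned}\tag{15}$$
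The last expression is nonnegative, so it also bounds the positive part of the left side. For $H=H_l$, its mean is $f(x^*)-f(a)+\Gamma(a)\le\Gamma(a)$.

If $b_1\ge3$, then $H_l=H_l'$. Hence the positive part of the first term of (14) has mean at most $\Gamma(a)$.

If $b_1\le2$, that term equals $\langle\nabla f(x)-\nabla f(a),v\rangle+\frac1d\sum_l\langle w_l,v\rangle$. The first summand is at most $\Gamma(a)$, by (15) with $H=f$. The $w_l$ are now independent, so the second summand has second moment at most $16\theta^2$. In both cases 4) follows. ∎

### B. Proof of Theorem 2

*First term.* The main theorem of [6] provides absolute constants $L_0,\eta_0,c,d_0$ such that the following holds for $d\ge d_0$ and $\eta\le\eta_0$. A randomized algorithm that finds an $\eta$-minimizer of every convex $L_0$-Lipschitz function on $\mathbb B$, with probability at least $1/2$, needs at least $cd\min\{d,\eta^{-2}\}/\ln d$ exact evaluations.

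Give agent 1 such a function, multiplied by $L/L_0$ and without noise. Give the other agents the zero function. The network can be simulated with $(b_1+1)T$ evaluations. Taking $\eta=n\epsilon L_0/L$ gives the first term.

*Second term.* We may assume $\sigma\ge\epsilon$, since otherwise the first term dominates. We may also assume that the total number of samples $Q=nb_2T$ is at most $Q_0=d\sigma^2/\epsilon^2$. Put
$$\rho=20\epsilon,\qquad\varsigma^2=\frac{\sigma^2}{8(d+2\ln(100Q_0))}.$$
Draw $\vartheta\sim\mathcal N(0,\rho^2\mathbf I/d)$ once. Give every agent the loss $\langle\vartheta+\xi,x\rangle$, with $\xi\sim\mathcal N(0,\varsigma^2\mathbf I)$.

Replace $\xi$ by zero whenever $\|\xi\|>\sigma/2$. The resulting instance is admissible if $\|\vartheta\|\le2\rho$. By Gaussian concentration, this replacement affects the run with probability at most $1/100$. For such $\vartheta$, the algorithm therefore succeeds with probability at least $0.65$ under the original Gaussian noise. It follows that
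$$\mathbb E[-\langle\vartheta,\hat x\rangle\mid\vartheta]\ge0.3\|\vartheta\|-\epsilon.$$
For large $d$, $\|\vartheta\|$ concentrates at $\rho$. Averaging gives $\mathbb E[-\langle\vartheta,\hat x\rangle]\ge\rho/5$.

Sample $j$ reveals $\Pi_j(\vartheta+\xi_j)$, where $\Pi_j$ is a previously chosen orthogonal projection of rank at most $b_1+1$. The posterior of $\vartheta$ is Gaussian with precision $d\rho^{-2}\mathbf I+\varsigma^{-2}\sum_j\Pi_j$. Using $\operatorname{tr}(A^{-1})\ge d^2/\operatorname{tr}A$, its covariance has trace at least $\rho^2/(1+\kappa)$, where
$$\kappa=\frac{Q(b_1+1)\rho^2}{d^2\varsigma^2}.$$
The posterior mean thus has second moment at most $\kappa\rho^2$, and $\mathbb E[-\langle\vartheta,\hat x\rangle]\le\sqrt\kappa\,\rho$. Hence $\kappa\ge1/25$, which is the second term. ∎

### C. Proof of Theorem 3

The instance combines Nemirovski's chain [16], a simplified form of the wall function of [17], and the barrier and robust independence ideas of [18]. Here the barrier is hidden by linear noise.

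*Construction.* For a small absolute constant $c_2$, set
$$J=\lfloor c_2(d/\ln d)^{2/13}\rfloor,\qquad\beta=\tfrac18J^{-3/4},\qquad q=\lceil8\beta^{-2}\ln d\rceil,\qquad k=Jq,$$
$$m=d-k,\qquad\tau=\frac1{3\sqrt J},\qquad\gamma=\frac\tau{4J},\qquad G=50J\sqrt m.$$
Since $k\le CJ^{5/2}\ln d$, we can choose $c_2$ so that
$$9\cdot10^4J^4k\le d.\tag{16}$$
In particular $m\ge d/2$.

Write $x=(y,w)$, with $y=(y_1,\dots,y_J)\in(\mathbb R^q)^J$ and $w\in\mathbb R^m$. Independently draw uniform unit vectors $v_1,\dots,v_J\in\mathbb R^q$ and a matrix $B\in\mathbb R^{m\times k}$ with independent $\mathcal N(0,1/m)$ entries. Denote its rows by $B_l$. Define
$$W_j(z)=\min_{t\ge0}\{\|z-tv_j\|+\beta t\}.$$
This function is convex and 1-Lipschitz, and $0\le W_j\le\|\cdot\|$. If $\langle v_j,z\rangle\le\beta\|z\|$, then $W_j(z)=\|z\|$. At such a point its gradient is $z/\|z\|$ when $z\ne0$. At $z=0$ we select the subgradient zero.

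Let $h$ be the maximum of the following terms:

- the *chain terms* $-\langle v_j,y_j\rangle-j\gamma$, for $j\le J$;
- the *wall terms* $W_j(y_j)/\beta-2\tau$, for $j\le J$;
- the *row terms* $\pm G(w_l-\langle B_l,y\rangle)-\tau$, for $l\le m$.

The oracle uses the first active term in a fixed order. Set
$$f=\frac{2\epsilon}\tau h,\qquad F(x,(\xi,\zeta))=f(x)+\langle\xi,y\rangle+\zeta.$$
Here $\zeta\sim\mathcal N(0,d^6L^2)$, and $\xi\sim\mathcal N(0,\sigma^2\mathbf I/k)$ is replaced by zero if $\|\xi\|>2\sigma$.

Let $y^\circ=\tau(v_1,\dots,v_J)$, which has norm $1/3$. With probability $1-o(1)$, all rows have norm at most one and $\|By^\circ\|\le2/3$. On this event, $F$ has Lipschitz constant at most $(425J^{3/2}+2)\sigma\le L$, so the instance is admissible. Moreover, $(y^\circ,By^\circ)\in\mathbb B$ and $h(y^\circ,By^\circ)\le-\tau$. Every $\epsilon$-minimizer therefore satisfies
$$h(\hat x)\le-\tau/2=-2J\gamma.\tag{17}$$

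Count the output as query $T+1$, and suppose that
$$T+1\le\frac{Jm}{4\ln(4d)}.\tag{18}$$
We show that (17) has probability $o(1)$. At a total variation cost of $o(1)$, we may leave $\xi$ untruncated and return $\zeta$ alone as the function value.

*Simulation.* Obtain $h_j$ from $h$ by deleting the chain terms with index $i>j$ and replacing $W_i$ by the Euclidean norm for $i>j$. The simulation starts at stage 1. A query made at stage $j$ is *marked* if
$$h_j(x)\le-(j+\tfrac12)\gamma.$$
A marked query raises the stage by one before it is answered. The $J$th marked query ends the simulation. Answers at stage $j$ are computed from $h_j$.

Let $(y^{(j)},w^{(j)})$ be the $j$th marked query. Let $\Pi_j$ project $\mathbb R^q$ onto the span of $y_j^{(1)},\dots,y_j^{(j-1)}$. The vector $v_i$ is independent of everything that precedes stage $i$. For a fixed unit vector $z$, we have $\mathbb P(|\langle v_i,z\rangle|>\beta)\le2e^{-q\beta^2/2}\le2d^{-4}$. Apply this to the queries and to orthonormal bases of these spans. With probability $1-o(1)$,
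$$|\langle v_i,y_i\rangle|\le\beta\|y_i\|\quad\text{for every query made before stage }i,\tag{19}$$
$$\|\Pi_jv_j\|\le\beta\sqrt J\quad\text{for every stage }j\text{ that is reached}.\tag{20}$$

Under (19), the simulated answers are the true ones. Consider first an unmarked query at stage $j$, and let $i>j$. The $i$th wall term has the correct value and subgradient. If $\|y_i\|>3\tau\beta$, that term exceeds $\beta\|y_i\|$, and hence exceeds the $i$th chain term. Otherwise, the chain term is at most
$$3\tau\beta^2-i\gamma<-(j+\tfrac12)\gamma<h_j(x).$$
No deleted term is therefore active.

A marked query at stage $j<J$ has $\|y_{j+1}\|\le2\tau\beta$. By (19), $\langle v_{j+1},y_{j+1}\rangle<\gamma/2$, so $h_{j+1}(x)>-(j+\frac32)\gamma$. The preceding argument then applies with $j+1$.

It follows that every query before the $J$th marked one has $h(x)>-(J+\frac12)\gamma$. Thus (17) requires $J$ marked queries.

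*Geometry of the marked queries.* Since $h_j<0$ at the $j$th marked query,
$$|w_l^{(j)}-\langle B_l,y^{(j)}\rangle|\le\tau/G\quad\text{for all }l,j.\tag{21}$$
Put $z=y_j^{(j)}$ and $t=\langle v_j,z\rangle$. The chain term gives $t\ge\gamma/2$. The wall term places $z$ within $2\tau\beta$ of the line through $v_j$, so $\|z\|\le t+2\tau\beta$. By (20),
$$\|z-\Pi_jz\|\ge\langle z,v_j-\Pi_jv_j\rangle\ge t-\beta\sqrt J\,(t+2\tau\beta)\ge\frac78t-\frac\gamma8\ge\frac\gamma4.$$
Consequently,
$$\operatorname{dist}\big(y^{(j)},\operatorname{span}\{y^{(1)},\dots,y^{(j-1)}\}\big)\ge\gamma/4\quad\text{for all }j.\tag{22}$$

*Counting.* Label each query by its selected term and by whether it is marked. After padding, there are at most $(4d)^{T+1}$ label sequences.

Let $\lambda=2\epsilon G/\tau=300\epsilon J^{3/2}\sqrt m$. By symmetry of the noise, we may generate the $p$th answer that selects row $l$ as
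$$\pm(-Y_{l,p},\,\lambda e_l),\qquad Y_{l,p}=\lambda B_l+\xi_{l,p}.$$
Here $e_l$ is a coordinate vector, the sign is given by the label, and the $\xi_{l,p}$ are independent $\mathcal N(0,\sigma^2\mathbf I/k)$ vectors.

Fix a label sequence with $J$ marks, in which row $l$ is used in $n_l$ answers. Replay the algorithm with the answers dictated by these labels. The replay agrees with the simulation whenever this sequence occurs. Its queries depend only on the seed, the $v_j$, the noise in the values and in the other answers, and the $Y_{l,p}$ with $p\le n_l$.

Conditionally on these variables, the rows are independent Gaussian vectors with covariances
$$(m+n_l\lambda^2k/\sigma^2)^{-1}\mathbf I.$$
By (18), at least $m/2$ rows have $n_l\le J$. By (16), their covariances are at least $\mathbf I/(2m)$.

Suppose that the marked queries of the replay satisfy (22). For each such row, $\langle B_l,y^{(j)}\rangle$ has variance at least $\gamma^2/(32m)$, given its inner products with the earlier marked queries. The corresponding constraint in (21) therefore holds with conditional probability at most
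$$\frac{2\tau}G\cdot\frac{4\sqrt m}{\sqrt\pi\,\gamma}=\frac{32}{50\sqrt\pi}<\frac1e.$$
Hence (21) and (22) hold together with probability at most $e^{-Jm/2}$. Summing over label sequences and using (18) gives
$$(4d)^{T+1}e^{-Jm/2}\le e^{-Jm/4}=o(1).$$

An algorithm that succeeds with probability $2/3$ on every admissible instance must therefore violate (18). This gives $T\ge c(d/\ln d)^{15/13}$. ∎
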